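# A SHORT PROOF OF AN EXPONENTIAL BOUND IN DENSITY ESTIMATION FOR ASSOCIATED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be associated random variables with a common density $f$, and let $f_n(x)=n^{-1}\sum_{k}\phi_n(x,X_k)$, where $\phi_n(x,\cdot)$ is a difference of two bounded monotone Lipschitz functions. Dewan and Prakasa Rao (1999) bounded $\Pr(\sup_x|f_n(x)-f(x)|\ge\varepsilon)$ exponentially, under growth conditions on these functions, a bias condition and an exponentially small sum of covariances. Their covariance condition cannot hold as printed. We give a short proof that does not exploit this defect. It yields a finite-sample inequality valid for arbitrary finite covariances. Their bound follows when the bias condition is read, as in their proof, as uniform convergence of $Ef_n$ to $f$. Their assumptions on smoothness in $x$ and on the tails of $\phi_n$ are not needed.

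*Keywords:* Associated random variables; density estimation; monotone functions; exponential inequality

*AMS Subject Classification:* 62G07, 60E15

## 1. INTRODUCTION

A random vector $X=(X_1,\dots,X_n)$ is called associated if $\operatorname{Cov}(G(X),H(X))\ge0$ for all coordinatewise nondecreasing $G$ and $H$ for which the covariance exists. The notion is due to Esary, Proschan and Walkup (1967). They showed that association is preserved by adjoining independent variables and by taking nondecreasing functions of the coordinates.

When the $X_k$ have a common density $f$, many estimators of $f$ take the form

$$f_n(x)=\frac1n\sum_{k=1}^n\phi_n(x,X_k).\tag{1.1}$$

Földes and Révész (1974) obtained exponential bounds for the uniform error of (1.1) for independent observations. Under association, kernel estimators were studied by Roussas (1991), Bagai and Prakasa Rao (1995), and Henriques and Oliveira (2005). The general estimator was treated by Dewan and Prakasa Rao (1999), cited below as DP, whose Theorem 2.1 is the subject of this note.

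The proof in DP follows that of Földes and Révész. It bounds a Laplace transform at each fixed $x$, passes to a fine grid in a growing interval, and treats the remaining $x$ by splitting the sum into three parts. The last step needs a second Laplace transform estimate and a separate covariance inequality for indicators.

Here the dependence is removed once, for the whole supremum. For independent observations we then control all monotone functions simultaneously. The variable $x$ becomes a mere label, so there is no grid in $x$ and no tail region to treat. Apart from the closure properties above, we use only Doob's maximal inequality, Stirling's bound and elementary properties of the Poisson process.

The devices themselves are classical. Lemma 3.1 combines Lindeberg's replacement method and random rounding with the covariance domination argument of Newman (1980). Its closest predecessors are the comparisons of associated and independent *sums* in Boutsikas and Koutras (2000) and Boutsikas and Vaggelatou (2002). Lemma 3.2 uses Poissonization and dyadic blocks, as in the theory of weighted empirical processes (*cf.* Shorack and Wellner, 1986). Related bounds for much more general classes were derived from Talagrand's inequality by Giné and Koltchinskii (2006). None of these results is assumed.

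## 2. THE MAIN THEOREM

Let $T$ be a nonempty subset of $R$ and let $C,h_n,b_n>0$. Suppose that $\phi_n=\phi_{1n}-\phi_{2n}$, where for $i=1,2$ and each $x\in T$ the function $g=\phi_{in}(x,\cdot)$ is monotone and satisfies

$$|g|\le Ch_n,\qquad \operatorname{Var}g(X_1)\le h_n,\qquad |g(y)-g(z)|\le b_n|y-z|.\tag{2.1}$$

We assume that the covariances in

$$\Gamma_n=\sum_{1\le j<k\le n}\operatorname{Cov}(X_j,X_k)$$

exist, that is, $X_j$ and $X_jX_k$ $(j\ne k)$ are integrable.

**THEOREM 2.1** *Let $X_1,\dots,X_n$ be associated with common density $f$, and let $\phi_n$ be as above.*

(i) *For $\varepsilon>0$, put $\kappa(\varepsilon)=\min\{\varepsilon^2/640,\ \varepsilon/(80C)\}$. Then*

$$\Pr\Big(\sup_{x\in T}|f_n(x)-Ef_n(x)|\ge\varepsilon\Big)\le100\,n^3e^{-\kappa(\varepsilon)n/h_n}+\frac{128\,b_n^2\,\Gamma_n}{\varepsilon^2}.\tag{2.2}$$

(ii) *Let these hypotheses hold for every $n$, with $C$, $T$ and $f$ fixed; the joint law of the sample may change with $n$. Suppose that, for some $\beta,\theta>0$,*

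$$\frac{n}{h_n\log n}\to\infty,\qquad \frac{b_n}{h_n}=O(n^\beta),\tag{2.3}$$

$$\sup_{x\in T}|Ef_n(x)-f(x)|\to0,\tag{2.4}$$

$$\Gamma_n=O(e^{-\theta n}).\tag{2.5}$$

*Then for each $\varepsilon>0$ there is $k_1=k_1(\varepsilon,C,\theta)>0$ such that, for all large $n$,*

$$\Pr\Big(\sup_{x\in T}|f_n(x)-f(x)|\ge\varepsilon\Big)\le e^{-k_1n/h_n}.\tag{2.6}$$

*Remarks 2.2* (a) The theorem of DP asserts (2.6), with $T=[a+\delta,b-\delta]$, for a stationary associated sequence. Their conditions supply ours as follows.

| Condition in DP | What it gives here |
|---|---|
| (2.3), (2.7), (2.9), (2.13) | the monotone decomposition and (2.1) |
| (2.8), (2.14) | (2.3) |
| (2.6) | (2.4); see (c) |
| (2.15) | (2.5) |

For the last row, their condition is

$$\frac1n\sum_{j=1}^n\operatorname{Cov}(X_1,X_j)=O(e^{-\theta_0n})\quad\text{for some }\theta_0>3/2.\tag{2.7}$$

Stationarity and the nonnegativity of the covariances then give $\Gamma_n\le n\sum_{j=2}^n\operatorname{Cov}(X_1,X_j)=O(e^{-n})$. Their conditions (2.1), (2.2), (2.4), (2.5) and (2.10)–(2.12) are not used.

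(b) Every term in (2.7) is nonnegative, so (2.7) forces $\operatorname{Var}X_1=0$, which is impossible for a variable with a density. This already proves the statement exactly as printed, but only vacuously. No novelty is claimed for the observation; as we recall, Henriques and Oliveira (2005) also note that the condition is unattainable. If the term $j=1$ is deleted, (2.7) makes a fixed stationary associated sequence uncorrelated, and hence independent (Newman, 1984).

Our proof uses neither fact. Part (ii) covers both the independent case and dependent triangular arrays satisfying (2.5). Part (i) imposes no decay on the covariances, and Remarks 4.1 apply it to fixed dependent sequences.

(c) DP write the bias condition as $\int_a^b\phi_n(x,y)f(y)\,dy\to f(x)$ uniformly on $T$. They use it in the form (2.4), after their (4.4) and in their (4.20). The two forms agree when $f$ vanishes outside $[a,b]$. In general the integral must be taken over $R$. Indeed, adding to $\phi_n$ a fixed smooth bump in $y$, placed outside $[a,b]$ where $f$ has mass, shifts $Ef_n$ by a constant without changing the integral over $[a,b]$.

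## 3. SOME LEMMAS

The first lemma removes the dependence.

**LEMMA 3.1** *Let $X=(X_1,\dots,X_n)$ be associated, with $\Gamma_n$ as above, and let $X^*$ have independent coordinates with the same marginal laws. Let $L>0$, and let $Z:R^n\to R$ satisfy $|Z(y)-Z(z)|\le L\max_k|y_k-z_k|$. Then, for $\varepsilon>0$,*

$$\Pr(Z(X)\ge\varepsilon)\le\Pr(Z(X^*)\ge\varepsilon/2)+32L^2\Gamma_n/\varepsilon^2.\tag{3.1}$$

*Proof* Put $\eta=\varepsilon/(4L)$ and $\xi_k=\lfloor X_k/\eta+V_k\rfloor$, where the $V_k$ are uniform on $(0,1)$ and independent of each other and of $X$. The vector $\xi$ is associated. Given $X$, its coordinates are independent with means $X_k/\eta$. Hence $\operatorname{Cov}(\xi_j,\xi_k)=\operatorname{Cov}(X_j,X_k)/\eta^2$ for $j\neq k$. Construct $\xi^*$ from $X^*$ in the same way, independently of $\xi$.

Let $A=\{z\in\mathbb Z^n:Z(\eta z)\ge3\varepsilon/4\}$. Since $|\eta\xi_k-X_k|\le\eta$, the event $Z(X)\ge\varepsilon$ implies $\xi\in A$. Likewise $\xi^*\in A$ implies $Z(X^*)\ge\varepsilon/2$. It therefore suffices to show that

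$$\Pr(\xi\in A)-\Pr(\xi^*\in A)\le2\sum_{j<k}\operatorname{Cov}(\xi_j,\xi_k).\tag{3.2}$$

Let $p_k=\Pr((\xi_1,\dots,\xi_k,\xi^*_{k+1},\dots,\xi^*_n)\in A)$, so that the left side of (3.2) is $p_n-p_1$. Fix $k\ge2$, and write $Y=(\xi_1,\dots,\xi_{k-1})$ and $S(y)=y_1+\dots+y_{k-1}$. For $m\in\mathbb Z$ put

$$\psi_m(y)=\Pr\big((y,m,\xi^*_{k+1},\dots,\xi^*_n)\in A\big),\qquad\Delta_m=1\{\xi_k>m\}-1\{\xi_k^*>m\}.$$

As $\psi_{m+1}-\psi_m$ takes values in $[-1,1]$, the function $G=2S-(\psi_{m+1}-\psi_m)$ is nondecreasing on $\mathbb Z^{k-1}$. By association,

$$E[G(Y)\Delta_m]=\operatorname{Cov}(G(Y),1\{\xi_k>m\})\ge0.$$

Consequently

$$\begin{aligned}p_k-p_{k-1}&=E[\psi_{\xi_k}(Y)-\psi_{\xi_k^*}(Y)]=\sum_mE[(\psi_{m+1}-\psi_m)(Y)\,\Delta_m]\\&\le2\sum_mE[S(Y)\Delta_m]=2E[S(Y)(\xi_k-\xi_k^*)]=2\sum_{j=1}^{k-1}\operatorname{Cov}(\xi_j,\xi_k).\end{aligned}$$

Sums and expectations may be interchanged because $\sum_m|\Delta_m|=|\xi_k-\xi_k^*|$. Summing over $k$ gives (3.2). ■

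The second lemma treats all monotone functions of an independent sample at once.

**LEMMA 3.2** *Let $U_1,\dots,U_n$ be independent and uniform on $(0,n)$, and let $t\in R$. Outside an event of probability at most $50n^3e^{-t/2}$, every monotone function $s:(0,n)\to[0,1]$ satisfies*

$$\Big|\sum_{k=1}^ns(U_k)-\int_0^ns(u)\,du\Big|\le1+t+2\int_0^ns(u)^2\,du.\tag{3.3}$$

*Proof* By the symmetry $u\mapsto n-u$, it is enough to treat nonincreasing $s$, with $25$ in place of $50$. Set $s=0$ on $[n,\infty)$.

Let $N$ be a Poisson process of rate one on $(0,\infty)$, and let $M(I)=N(I)-|I|$, where $|I|$ is Lebesgue measure. Cover $(0,n)$ by $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $1\le j\le J=\lceil\log_2n\rceil$. Let $D_j$ be the supremum of $|M(I)|$ over the initial subintervals $I$ of $I_j$, and put

$$W_j=\max_{0\le\lambda\le1}(\lambda D_j-\lambda^2|I_j|).$$

The $W_j$ are nonnegative and independent, and they do not involve $s$.

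Put $s_0=1$ and $s_j=s(2^{j-1})$ for $j\ge1$. Then $s\le s_j$ on $I_j$, and $I_j\cap\{s>y\}$ is empty or an initial subinterval of $I_j$. Hence

$$\Big|\int_{I_j}s\,dM\Big|=\Big|\int_0^{s_j}M(I_j\cap\{s>y\})\,dy\Big|\le s_jD_j\le s_j^2|I_j|+W_j.$$

For $j\ge1$, monotonicity gives $s_j^2|I_j|\le2\int_{2^{j-2}}^{2^{j-1}}s(u)^2du$. Therefore, simultaneously for all nonincreasing $s$,

$$\Big|\int s\,dM\Big|\le1+2\int_0^ns(u)^2\,du+\sum_{j=0}^JW_j.\tag{3.4}$$

For $0<\lambda\le1$ we have $Ee^{\pm\lambda M(I_j)}=\exp\{|I_j|(e^{\pm\lambda}-1\mp\lambda)\}\le e^{\lambda^2|I_j|}$. As the initial subinterval $I$ grows, the processes $e^{\pm\lambda M(I)}$ are submartingales. Doob's inequality thus gives

$$\Pr(D_j\ge v/\lambda+\lambda|I_j|)\le2e^{-v},\qquad v>0.$$

For the nonrandom $\lambda\in(0,1]$ that minimizes $v/\lambda+\lambda|I_j|$, this event is exactly $\{W_j\ge v\}$. It follows that $Ee^{W_j/2}\le1+\int_0^\infty e^{-v/2}dv=3$, and so

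$$\Pr\Big(\sum_{j=0}^JW_j>t\Big)\le3^{J+1}e^{-t/2}\le9n^2e^{-t/2}.\tag{3.5}$$

Finally, condition on $N((0,n))=n$, an event of probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. The points of $N$ in $(0,n)$ then form a uniform sample of size $n$, and the left side of (3.4) becomes that of (3.3). Conditioning multiplies the bound (3.5) by at most $e\sqrt n$, and $9e<25$. ■

## 4. PROOF OF THEOREM 2.1

(i) Write $h=h_n$ and

$$Z(y)=\sup_{x\in T}\Big|\frac1n\sum_{k=1}^n\phi_n(x,y_k)-E\phi_n(x,X_1)\Big|.$$

By (2.1), $Z\le4Ch$ and Lemma 3.1 applies with $L=2b_n$. This produces the second term of (2.2). It remains to bound $\Pr(Z(X^*)\ge\varepsilon/2)$. We may take $X_k^*=Q(U_k/n)$, where $Q$ is the quantile function of $X_1$ and the $U_k$ are as in Lemma 3.2.

For $x\in T$ and $i=1,2$, split $\phi_{in}(x,\cdot)-E\phi_{in}(x,X_1)$ into its positive and negative parts. This writes $\phi_n(x,\cdot)-E\phi_n(x,X_1)$ as a signed sum of four monotone functions $g$ with values in $[0,2Ch]$. Their second moments $Eg(X_1)^2$ add up to at most $2h$.

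Let $\rho=\min\{\varepsilon/16,\,1/(2C)\}$. The four functions $s(u)=(\rho/h)\,g(Q(u/n))$ are monotone with values in $[0,1]$, and their integrals $\int_0^ns^2$ add up to at most $2\rho^2n/h$. Add the four inequalities (3.3) and divide by $\rho n/h$. The exceptional event in Lemma 3.2 does not depend on $x$, so outside it

$$Z(X^*)\le\frac{4(1+t)h}{\rho n}+4\rho.\tag{4.1}$$

Choose $1+t=\rho\varepsilon n/(20h)$. The right side of (4.1) is then at most $\varepsilon/5+\varepsilon/4<\varepsilon/2$. Hence

$$\Pr(Z(X^*)\ge\varepsilon/2)\le50e^{1/2}n^3e^{-\rho\varepsilon n/(40h)}\le100n^3e^{-\kappa(\varepsilon)n/h},$$

which proves (2.2).

(ii) By (2.4), for large $n$ the probability in (2.6) is at most $\Pr(Z(X)\ge\varepsilon/2)$. Since $Z\le4Ch_n$, this vanishes unless $h_n\ge\varepsilon/(8C)$. In that case $\theta n\ge(\theta\varepsilon/(8C))\,n/h_n$. Put

$$2k_1=\min\{\kappa(\varepsilon/2),\ \theta\varepsilon/(8C)\}.$$

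Condition (2.3) gives $b_n=O(n^{\beta+1})$. By (2.2) and (2.5), there is therefore a constant $K$ such that, for large $n$,

$$\Pr(Z(X)\ge\varepsilon/2)\le n^Ke^{-2k_1n/h_n}.$$

By (2.3) again, $n^K\le e^{k_1n/h_n}$ for large $n$. This proves (2.6). ■

*Remarks 4.1* (a) Part (i) also gives rates for a fixed stationary associated sequence. Let $u(p)=\sum_{j\ge p}\operatorname{Cov}(X_1,X_{1+j})$. For $1\le p\le n$, split the indices into residue classes modulo $p$, as in Hoeffding (1963). Each class has at least $n/(2p)$ elements, and the covariance sums within the classes total at most $nu(p)$. Since $f_n$ is a convex combination of the class averages, a deviation of $\varepsilon$ for $f_n$ forces one for some class. Applying (2.2) to each class, with the same function $\phi_n$, gives

$$\Pr\Big(\sup_{x\in T}|f_n(x)-Ef_n(x)|\ge\varepsilon\Big)\le100n^3e^{-\kappa(\varepsilon)n/(2ph_n)}+\frac{128\,n\,b_n^2\,u(p)}{\varepsilon^2}.\tag{4.2}$$

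Now assume (2.3) and (2.4), but not (2.5), and argue as in the proof of (ii). If $u(p)=0$ for some fixed $p$, then (2.6) holds, with $k_1$ depending on $\varepsilon$, $C$ and $p$. If $u(p)$ decays geometrically and $n/(h_n\log^2n)\to\infty$, then $p=\lceil\sqrt{n/h_n}\,\rceil$ gives the weaker bound $\exp(-k\sqrt{n/h_n})$ for some $k>0$ and all large $n$.

(b) The conditions on $\phi_n$ hold for the Gaussian kernel estimator. The standard normal density $\varphi$ is the difference of the nondecreasing functions $\varphi(\min(u,0))$ and $\varphi(0)-\varphi(\max(u,0))$. Both take values in $[0,1]$ and are 1-Lipschitz. For $\phi_n(x,y)=\sigma_n^{-1}\varphi((y-x)/\sigma_n)$ with $0<\sigma_n\le1$, condition (2.1) therefore holds with $C=1$ and $h_n=b_n=\sigma_n^{-2}$. If $\sigma_n\to0$, $n\sigma_n^2/\log n\to\infty$ and $f$ is uniformly continuous, then (2.3) and (2.4) hold with $T=R$.
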